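# Beyond the Observable Cone: The Price of Calibration in Predictor Aggregation

Claude

*Autonomous unpublished manuscript*

## Abstract

Tang and Zhang describe, through a polyhedral cone, the calibrated predictors that can be built from calibrated inputs without labels. If the inputs are deterministic and every combination of their signals occurs, this cone offers nothing better than the best single input. We study what becomes possible when the output may have calibration error $\varepsilon$ and the aggregator may query $n$ labels. As in their model, the feature distribution is known and the inputs are exactly calibrated.

Suppose some Bayes probabilities consistent with the inputs are bounded away from $0$ and $1$. We show that the optimal value is governed by a *trimmed* cone at level $\varepsilon\sqrt{n+1}$, up to factors in the level that do not depend on the number of features or inputs.

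We then obtain sharp laws for conditionally independent inputs whose signal and label probabilities are bounded below. In the limit of many weak inputs whose Brier gains sum to $G$, the optimal Brier gain is
$$\frac{(1+o(1))\,G}{\ln\big(1/((n+1)\varepsilon^2)\big)}\qquad\text{as }(n+1)\varepsilon^2\to0 .$$
In the same limit, exactly calibrated outputs gain nothing, and label-free deterministic outputs gain $O(\sqrt\varepsilon)$. For identical jurors and no labels, we determine the optimal limiting accuracy as a function of the exponent of $\varepsilon$. It jumps at the Chernoff information.

## 1 Introduction

A basic goal of *prediction aggregation* is to turn many weak predictors into a strong one. When the inputs are calibrated, one would like the output to be calibrated too, and averaging does not achieve this (Ranjan and Gneiting, 2010).

Tang and Zhang (2026a,b) showed how to obtain calibration without labels. Each input signal gives one linear equation about the unknown Bayes probabilities. A new signal can therefore be given a calibrated prediction whenever its vector of reporting probabilities is nonnegative and lies in the span of the input vectors. They give efficient algorithms for searching this *observable cone*.

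The cone is rich when the input signals overlap sparsely. Suppose instead that each input reports one coordinate of $x=(x_1,\dots,x_k)$, and that all profiles $x$ occur. A nonnegative additive function on a product set is a sum of nonnegative functions of single coordinates. So every predictor built from the cone picks one input at random and garbles its signal. The following example shows how much of this limitation comes from exactness.

**Example: ten thousand weak click predictors.** Each of $10{,}000$ calibrated predictors flags a user with $x_j=+1$ or $x_j=-1$, and predicts a click with probability $0.51$ or $0.49$ accordingly. The flags are distributed like independent votes about a fair coin, each correct with probability $0.51$. The platform knows this distribution, but cannot verify that the coin is the click. It wants an output that is calibrated under every explanation of what it knows.

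With exact calibration, the best accuracy is $51\%$. Now put $S=\sum_jx_j$ and consider $\ell_\pm=(1\pm S/800)/2$. These vectors lie in the span of the input vectors, and the input equations assign them the predictions $5/8$ and $3/8$. They are outside the cone only because one of them is negative when $|S|>800$. Clip them to $[0,1]$. Under every consistent explanation, the resulting predictor has calibration error at most
$$\mathbb E(|S|/800-1)_+\le 11.5\,(e^{-18}+e^{-50})<2\cdot10^{-7},$$
by Hoeffding's inequality. A negligible calibration error has raised the accuracy from $51\%$ to about $62.5\%$. This motivates our main question:

> How informative can an aggregate of calibrated predictors be if its calibration error must provably be at most $\varepsilon$? How does the answer change when some labels are available?

### 1.1 Setting up the Stage

**Guaranteed calibration.** The aggregator knows the feature distribution and the input predictors. It may adaptively query $n\ge0$ labels at features of its choice. Its output must have expected calibration error at most $\varepsilon$ under all Bayes probabilities consistent with the inputs. We measure the output by the payoff it guarantees to a decision maker who trusts it. Our bounds depend on the *effective tolerance*
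$$\bar\varepsilon\triangleq\varepsilon\sqrt{n+1}.$$

**The trimmed cone.** A vector in the observable cone is nonnegative at every feature. The *trimmed cone at level $\alpha$* asks only for a nonnegative average on every subpopulation of mass at least $\alpha$. Thus $\alpha=0$ corresponds to the exact theory.

**Conditionally independent inputs.** In the standard model of a crowd, signals are independent given the label. We use this model to specify the *data* that the aggregator sees. The aggregator's guarantee must still hold under every other explanation of those data.

### 1.2 Results and Techniques

**A general characterization.** Our first result allows arbitrary dependence among the inputs, which may be randomized.

**Theorem 1.1 (informal).** *Suppose some consistent Bayes probabilities lie in $[\gamma,1-\gamma]$, and the decision maker has $m$ actions. For small $\bar\varepsilon$, and up to an additive $\eta+O(\bar\varepsilon)$, the optimal payoff lies between the values of the trimmed cones at levels $\bar\varepsilon/(6\sqrt m)$ and $27m\bar\varepsilon/(\gamma\eta)$. The lower bound is attained by linear programming.*

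So, up to these factors, $n$ label queries have the same effect as multiplying the tolerance by $\sqrt{n+1}$. The algorithm rounds a bag of signed vectors. The converse turns the dual of its linear program into perturbations of the Bayes probabilities that the inputs cannot detect and the labels can barely detect.

**The price of calibration.** Our main result evaluates the optimum, including its leading constant.

**Theorem 1.2 (informal).** *Consider conditionally independent inputs with signal and label probabilities bounded below. In the limit where the inputs become individually uninformative and their Brier gains sum to $G$, the optimal Brier gain is $(1+o(1))\,G/(2\ln(1/\bar\varepsilon))$ as $\bar\varepsilon\to0$.*

The exact theory gives gain zero here, but the approach to zero is only logarithmic. Squaring a small tolerance costs about half of the gain.

We derive this from a bound for latent-class models whose constants do not depend on the number of inputs (Theorem 4.2). Its main ingredient is a *flattening lemma*: a distribution within relative entropy $K$ of a product distribution has exactly the same marginals as one with density at most $e^{K+O(\sqrt K)}$.

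**A jury theorem with a phase transition.** The same bound applies to inputs of fixed strength.

**Theorem 1.3 (informal).** *Consider $k\to\infty$ conditionally independent jurors of competence $p\in(1/2,1)$, a uniform label, no queries, and $\varepsilon=e^{-kE}$. If $E$ is below one juror's Chernoff information, the optimal accuracy tends to $1$. If $E$ is above it, the optimal accuracy tends to*
$$\frac12+\frac{p-1/2}{2r-1},\qquad r=\max\{r'\le1:\mathrm{KL}(r'\|p)\le E\}.$$

For $p$ near $1/2$, the accuracy drops at the threshold from $1$ to about $3/4$. Above the threshold, a randomized vote is asymptotically optimal for all bounded decision problems at once.

**Two barriers.** In the setting of Theorem 1.2, label-free deterministic outputs gain only $O(\sqrt\varepsilon)$. Outputs that must reproduce the signal of a nontrivial input, as the refinements of Tang and Zhang (2026a) do, gain only $O(\bar\varepsilon)$. Thus, without labels, the logarithmic gain requires both randomizing and giving up the input signals.

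**Scope.** Throughout, the inputs are exactly calibrated and the feature distribution is known. Our upper bounds on the payoff also cover i.i.d. labeled samples, while our algorithm chooses where to query. For juries with labels, we do not determine the optimum when $\varepsilon$ and $\bar\varepsilon$ lie on opposite sides of the Chernoff threshold.

### 1.3 Further Related Work

The closest works are Tang and Zhang (2026a), on maximal signal-level refinements, and Tang and Zhang (2026b), on Blackwell-undominated and nearly loss-optimal aggregates. Both treat $\varepsilon=n=0$.

At the other extreme, Guo, Li and Mu (2026) maximize the worst-case payoff over the same consistent Bayes probabilities, with no calibration requirement on the output. Balsubramani and Freund (2015) solve a similar game for classifiers. Their optimal rule is a clipped weighted vote, the form that our jury rule also takes. We study the trade-off between these extremes.

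Kong et al. (2026) improve a miscalibrated model without labels, using a calibrated reference. Conditional independence is a standard model in aggregation (Dawid and Skene, 1979; Arieli, Babichenko and Smorodinsky, 2018). Singer et al. (2026) study the calibration of crowd aggregators, including the Bayesian aggregator under its own model.

Several of our tools have established origins:

- The trimmed cone is dual to the zonoid trimmed regions of Koshevoy and Mosler (1997). It can be written using conditional value-at-risk (Rockafellar and Uryasev, 2000). Its entropic counterpart corresponds to entropic value-at-risk (Ahmadi-Javid, 2012).
- Depth is compared with large-deviation rates by Dyer, Füredi and McDiarmid (1992) and by Brazitikos and Chasapis (2024). Our flattening lemma is a comparison of this kind. Its truncate-and-iterate step follows proofs of dual Khintchine inequalities, such as that of Haagerup and Musat (2007).
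- Our perturbation bound is a variant of Le Cam's method (see Tsybakov, 2009). Our label estimator uses importance sampling of a residual, as in Zrnic and Candès (2024).
- The barrier for deterministic outputs uses a weak form of the theorem of Friedgut, Kalai and Naor (2002); see also Jendrej, Oleszkiewicz and Wojtaszczyk (2015). We prove the form we need.

## 2 Preliminary

Let $\mathcal X$ be a finite feature space with a known distribution $\lambda$ of full support. We identify vectors with functions on $\mathcal X$. We write $\mathbb E$ for expectation under $\lambda$, and $\ell_+,\ell_-\ge0$ for the positive and negative parts of $\ell$. The label $Y\in\{0,1\}$ has unknown Bayes probabilities $q(x)=\mathbb P[Y=1\mid x]$.

A *predictor* $g=(v_r,p_r)_r$ is a finite bag of vectors $v_r\ge0$ with $\sum_rv_r=1$, together with predictions $p_r\in[0,1]$. On feature $x$, it emits signal $r$ with probability $v_r(x)$. It is *deterministic* if every $v_r$ is $\{0,1\}$-valued. Its calibration error is
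$$\mathrm{err}_q(g)\triangleq\sum_r\big|\mathbb E[v_r(q-p_r)]\big|.$$

**Observable information.** The inputs are predictors $f_j=(v_{j,s},p_{j,s})_s$ for $j\in[k]$. Let $\mathcal L$ be the span of all the $v_{j,s}$. It contains the constants. Let $\mathcal L^\perp$ be its orthogonal complement in $L^2(\lambda)$. The set of *consistent* Bayes probabilities is
$$\mathcal Q\triangleq\{q\in[0,1]^{\mathcal X}:\mathrm{err}_q(f_j)=0\text{ for all }j\},$$
which we assume is nonempty. For $\ell\in\mathcal L$, the number $\mathbb E[\ell q]$ is the same for all $q\in\mathcal Q$. In particular, the base rate $\mu=\mathbb Eq$ is known.

**Decision problems.** There are $m$ actions, with payoffs in $[0,1]$ that depend on the action and the label. Let $u_a(p)$ be the expected payoff of action $a$ when $Y\sim\mathrm{Bernoulli}(p)$. This is an affine function with slope in $[-1,1]$. Put $u=\max_au_a$, and fix a best response $a(p)$ to each prediction. The value of $g$ is
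$$\mathrm{val}_q(g)\triangleq\sum_r\mathbb E[v_r\,u_{a(p_r)}(q)].$$

**The aggregation problem.** An *$(\varepsilon,n)$-procedure* is a randomized procedure that makes at most $n$ adaptive queries and then outputs a predictor $g$. A query chooses $x$ and receives a fresh $\mathrm{Bernoulli}(q(x))$ label. Writing $\mathbf E_q$ for expectation over the run, we require $\mathbf E_q\,\mathrm{err}_q(g)\le\varepsilon$ for every $q\in\mathcal Q$.

> **Input:** the distribution $\lambda$, the predictors $(f_j)_{j\in[k]}$, a decision problem, and $(\varepsilon,n)$.
>
> **Question:** determine $\mathrm{OPT}(\varepsilon,n)\triangleq\sup\,\inf_{q\in\mathcal Q}\mathbf E_q\,\mathrm{val}_q(g)$, where the supremum is over $(\varepsilon,n)$-procedures.

Merging signals with equal predictions preserves the value and does not increase the error. Hence $\mathrm{OPT}$ is unchanged if one uses the usual prediction-level expected calibration error.

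**The value of a cone.** For a convex cone $\mathcal C\subseteq\mathcal L$ containing $1$, define
$$U(\mathcal C)\triangleq\sup\Big\{\sum_{a\in[m]}\mathbb E[\ell_au_a(q)]:\ \ell_a\in\mathcal C,\ \sum_a\ell_a=1\Big\}.$$
This does not depend on $q\in\mathcal Q$. For the cones used below, the supremum is attained and every nonzero element has positive mean, by (1) and (4). We call $p(\ell)=\mathbb E[\ell q]/\mathbb E\ell$ the prediction of $\ell$. Grouping vectors by best response shows that $U(\mathcal C)$ is also the maximum of $\sum_r\mathbb E[\ell_r]\,u(p(\ell_r))$ over finite bags in $\mathcal C\setminus\{0\}$ that sum to $1$.

## 3 Trimmed Observable Information

In this section, we compare $\mathrm{OPT}(\varepsilon,n)$ with the value of a relaxed observable cone.

**Definition 3.1 (Trimmed cone).** For $0<\alpha\le1/2$, let
$$\mathcal W_\alpha\triangleq\{w:0\le w\le\mathbb E[w]/\alpha\},\qquad\mathcal M_\alpha\triangleq\{\ell\in\mathcal L:\mathbb E[\ell w]\ge0\text{ for all }w\in\mathcal W_\alpha\}.$$

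When $\alpha\le\min_x\lambda(x)$, this is the observable cone $\mathcal L\cap\mathbb R_+^{\mathcal X}$. The vector equal to $1$ on $\{\ell<0\}$ and to $\alpha$ elsewhere belongs to $\mathcal W_\alpha$. Therefore
$$\mathbb E\ell_-\le\alpha\,\mathbb E\ell_+\qquad\text{for all }\ell\in\mathcal M_\alpha.\tag{1}$$

The constraints $0\le q\le1$ can reveal information beyond the linear equations. The next definition controls this effect.

**Definition 3.2 (Slack).** Let $0<\gamma\le1/2$. An instance has *slack $\gamma$ at scale $\alpha$* if, for every $\varphi\in[0,1]^{\mathcal X}$ with $\mathbb E\varphi\le\alpha$, some $q\in\mathcal Q$ satisfies $\gamma\varphi\le q\le1-\gamma\varphi$. It has *uniform slack $\gamma$* if some $q\in\mathcal Q$ satisfies $\gamma\le q\le1-\gamma$.

Uniform slack implies slack at every scale. Slack at one scale implies the same slack at all smaller scales.

**Theorem 3.3.** *Let $0<\alpha\le1/2$.*

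1. *If $\bar\varepsilon\ge6\sqrt m\,\alpha$, then $\mathrm{OPT}(\varepsilon,n)\ge U(\mathcal M_\alpha)-12\alpha$. This is attained by solving linear programs of size polynomial in the explicit input and applying Algorithm 1.*
2. *If the instance has slack $\gamma$ at scale $\alpha$, then*
$$\mathrm{OPT}(\varepsilon,n)\le U(\mathcal M_\alpha)+\frac{27\,m\,\bar\varepsilon}{\gamma\alpha}.$$

In particular, under positive uniform slack, $\mathrm{OPT}(0,n)$ is the value of the observable cone for every finite $n$.

### 3.1 Rounding a Signed Bag

> **Algorithm 1: RoundBag**
>
> **Input:** vectors $\ell_1,\dots,\ell_m\in\mathcal L$ that sum to $1$, and a query budget $n$.
>
> 1. Set $v_a=(\ell_a)_+/\sum_b(\ell_b)_+$, $d_a=v_a-\ell_a$, and $\Delta=\sum_a\mathbb E|d_a|$.
> 2. If $n\le m$ or $\Delta=0$, take any $\hat q\in\mathcal Q$ and set $y_a=\mathbb E[v_a\hat q]$.
> 3. Otherwise, draw $n$ independent pairs $(a_i,x_i)$ with probabilities $\lambda(x)|d_a(x)|/\Delta$. Query a label $Y_i$ at each $x_i$. Using the known quantity $\mathbb E[\ell_aq]$, set
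> $$y_a=\mathbb E[\ell_aq]+\frac\Delta n\sum_{i:\,a_i=a}\mathrm{sign}(d_a(x_i))\,Y_i .$$
> 4. Return the nonzero vectors $v_a$, with predictions $y_a/\mathbb Ev_a$ clipped to $[0,1]$.

**Lemma 3.4.** *Suppose $\alpha\le1/2$, $\bar\varepsilon\ge6\sqrt m\,\alpha$, and $\mathbb E(\ell_a)_-\le\alpha\,\mathbb E(\ell_a)_+$ for all $a$. Then Algorithm 1 is an $(\varepsilon,n)$-procedure. Under every $q\in\mathcal Q$, its expected value is at least $\sum_a\mathbb E[\ell_au_a(q)]-12\alpha$.*

*Proof.* The total negative mass $N=\sum_a\mathbb E(\ell_a)_-$ satisfies $N\le\alpha(1+N)$, so $N\le2\alpha$. Since $v_a\le(\ell_a)_+$, we have $\sum_a|d_a|=2\sum_a(\ell_a)_-$. Thus $\Delta\le4\alpha$.

The calibration error is at most $\sum_a|y_a-\mathbb E[v_aq]|$. In step 2, this equals $\sum_a|\mathbb E[d_a(\hat q-q)]|\le\Delta$. In step 3, $y_a$ is unbiased and has variance at most $\Delta\,\mathbb E|d_a|/n$. By Cauchy–Schwarz, the expected error is then at most $\Delta\sqrt{m/n}$. In both cases, the expected error is at most $4\alpha$, and also at most $4\alpha\sqrt{2m/(n+1)}\le\varepsilon$.

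On signal $a$, the decision maker takes an action at least as good as $a$ at the reported prediction. The slopes of two payoff functions differ by at most $2$. Hence
$$\mathrm{val}_q(g)\ge\sum_a\mathbb E[v_au_a(q)]-2\,\mathrm{err}_q(g)\ge\sum_a\mathbb E[\ell_au_a(q)]-\Delta-2\,\mathrm{err}_q(g).\qquad\square$$

### 3.2 A Matching Bound for Every Procedure

We first show that the output signals of any procedure are nearly orthogonal to feasible perturbations of $q$.

**Lemma 3.5.** *Let $q\in\mathcal Q$ and $z\in\mathcal L^\perp$ satisfy $|z|\le\min(q,1-q)$. Every $(\varepsilon,n)$-procedure satisfies*
$$\mathbf E_q\sum_r|\mathbb E[v_rz]|\le3\bar\varepsilon .$$

*Proof.* Put $\delta=(n+1)^{-1/2}$ and $q^\pm=q\pm\delta z\in\mathcal Q$. Relative to $q$, a run under $q^\pm$ has likelihood ratio $\Lambda^\pm=\prod_i(1\pm\delta\theta_i)$. Here $\theta_i=z(x_i)/q(x_i)$ if $Y_i=1$, and $\theta_i=-z(x_i)/(1-q(x_i))$ otherwise. Since $|\theta_i|\le1$, every run satisfies
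$$\Lambda^++\Lambda^-\ge2\sqrt{\Lambda^+\Lambda^-}\ge2/\sqrt e .$$
Let $D=\sum_r|\mathbb E[v_rz]|$. The triangle inequality gives $\mathrm{err}_{q^\pm}(g)\ge(\delta D-\mathrm{err}_q(g))_+$. Therefore
$$2\varepsilon\ge\mathbf E_q\big[(\Lambda^++\Lambda^-)(\delta D-\mathrm{err}_q(g))_+\big]\ge\frac2{\sqrt e}\,(\delta\,\mathbf E_qD-\varepsilon).$$
Rearranging gives $\mathbf E_qD\le(1+\sqrt e)\bar\varepsilon$. $\square$

*Proof of Theorem 3.3.* Part 1 follows from (1) and Lemma 3.4, applied to an optimal bag. By linear programming duality, $\ell\in\mathcal L$ lies in $\mathcal M_\alpha$ exactly when $\mathbb E(t-\ell)_+\le\alpha t$ for some real $t$. This gives a linear program of polynomial size.

For part 2, fix $\hat q\in\mathcal Q$ and write $U=U(\mathcal M_\alpha)$. The bound on negative mass in Lemma 3.4 gives $U\le1+2\alpha\le2$.

*Dual certificates.* The dual cone of $\mathcal M_\alpha$ is $\mathcal W_\alpha+\mathcal L^\perp$. Strong duality gives a vector $F$ with $\mathbb EF=U$, and vectors $w_a\in\mathcal W_\alpha$ and $z_a\in\mathcal L^\perp$, such that
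$$u_a(\hat q)+w_a=F+z_a\qquad\text{for all }a.\tag{2}$$
Replacing $F$ by $F+z_1$, we may assume $z_1=0$. Each left-hand side of (2) is nonnegative and has mean $U\le2$. It is also at most $1+2/\alpha$, because $\mathbb Ew_a\le2$. Since $z_a$ is the difference of two such vectors, $|z_a|\le4/\alpha$ and $\mathbb E|z_a|\le4$.

*Choosing the Bayes probabilities.* Apply the slack assumption to $\varphi=\frac\alpha{4m}\sum_a|z_a|$, and call the resulting vector $q^\circ$. Put $q=(q^\circ+\hat q)/2$. Lemma 3.5 applies at $q$ to $z_0=q-\hat q$, because $q\pm z_0\in\mathcal Q$. It also applies to
$$z^\xi=\frac{\gamma\alpha}{8m}\sum_a\xi_az_a\qquad\text{for every }\xi\in\{\pm1\}^m,$$
because $|z^\xi|\le\gamma\varphi/2\le\min(q,1-q)$.

*Bounding the value.* Let $a_r$ be the action taken on output signal $r$. By (2) and $w_a\ge0$,
$$\mathrm{val}_q(g)\le U+\sum_r\mathbb E[v_rz_{a_r}]+\sum_r|\mathbb E[v_rz_0]|.$$
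The average of $\xi_az^\xi$ over all $\xi$ is $\frac{\gamma\alpha}{8m}z_a$. So the first sum is at most $\frac{8m}{\gamma\alpha}$ times the average of $\sum_r|\mathbb E[v_rz^\xi]|$. Lemma 3.5 now gives
$$\mathbf E_q\mathrm{val}_q(g)\le U+3\bar\varepsilon\Big(\frac{8m}{\gamma\alpha}+1\Big)\le U+\frac{27m\bar\varepsilon}{\gamma\alpha}.\qquad\square$$

## 4 Sharp Trade-offs for Conditionally Independent Predictors

From now on, $\mathcal X=\Sigma_1\times\dots\times\Sigma_k$. Input $j$ emits the signal $x_j$ and predicts $p_j(x_j)$. Thus $\mathcal L$ is the space of additive functions.

**Definition 4.1.** A *latent-class instance* with parameter $\sigma>0$ has $\lambda=\sum_i\pi_iP^i$, where each $P^i$ is a product distribution, $\pi_i\ge\sigma$, and $P^i_j(s)\ge\sigma$ for all $i,j,s$. It is a *conditionally independent instance* if the classes are $0$ and $1$, and $q^*\triangleq\pi_1P^1/\lambda$ belongs to $\mathcal Q$.

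The Chernoff information of a conditionally independent instance is
$$C\triangleq\min_\nu\max_{i\in\{0,1\}}\mathrm{KL}(\nu\|P^i)=-\min_{0\le t\le1}\ln\sum_xP^0(x)^{1-t}P^1(x)^t.\tag{3}$$
The equality is standard (Cover and Thomas, 2006, Section 11.9).

For $K\ge1$, define the *entropic cone*
$$\mathcal E_K\triangleq\{\ell\in\mathcal L:\ \mathbb E_\nu\ell\ge0\text{ whenever }\min_i\mathrm{KL}(\nu\|P^i)\le K\}.$$
Replacing $\nu$ by the product of its marginals preserves $\mathbb E_\nu\ell$ for $\ell\in\mathcal L$. It also does not increase relative entropy to a product distribution. We may therefore take $\nu$ to be a product, both here and in (3).

Below, $c$ denotes a positive constant that depends only on $\sigma$ and may change between statements.

**Theorem 4.2.** *Consider a latent-class instance, and let $K\ge1$.*

1. *If $\bar\varepsilon\ge6\sqrt m\,e^{-K}$, then $\mathrm{OPT}(\varepsilon,n)\ge U(\mathcal E_K)-12e^{-K}$.*
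2. *Under uniform slack $\gamma$, we have $\mathrm{OPT}(\varepsilon,n)\le U(\mathcal E_K)+m\bar\varepsilon\,e^{K+c\sqrt K}/\gamma$.*
3. *If the instance is conditionally independent and $K\ge C$, then, with no slack assumption,*
$$\mathrm{OPT}(\varepsilon,n)\le U(\mathcal E_K)+m\bar\varepsilon\,e^{K+c\sqrt K}.$$

For fixed $m$ and $\gamma$, the lower and upper bounds both become effective at $K=(1+o(1))\ln(1/\bar\varepsilon)$, uniformly in $k$.

### 4.1 From the Trimmed Cone to the Entropic Cone

The trimmed cone tests against bounded densities, and the entropic cone tests against bounded relative entropy. Deleting the set on which a density is large changes its marginals. The next lemma repairs all the marginals exactly, at a cost independent of $k$.

**Lemma 4.3 (Flattening).** *Let $P$ be a product distribution with all marginal probabilities at least $\sigma$, and suppose $\mathrm{KL}(\nu\|P)\le K$, where $K\ge1$. There is a distribution $\nu'$ with the same one-coordinate marginals as $\nu$ such that $\nu'\le R(K)P$, where*
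$$R(K)\triangleq\frac2\sigma\exp\Big(K+32\sqrt{(2+\ln(1/\sigma))K}\Big).$$

*Proof.* We may assume that $\nu$ is a product. In this proof we work on its support, and all expectations and norms refer to $\nu$.

*The set of large density.* Let $h_j=\ln(\nu_j/P_j)\le\ln(1/\sigma)$. We use the elementary inequality $x^2\le(2+x_+)(x+e^{-x}-1)$. Together with $\mathbb Ee^{-h_j}\le1$, it gives
$$\mathbb Eh_j^2\le(2+\ln(1/\sigma))\,\mathrm{KL}(\nu_j\|P_j).$$
So for each $j$, the sum $\sum_{j'\ne j}h_{j'}$ has mean at most $K$ and variance at most $(2+\ln(1/\sigma))K$. Let $B=\{\nu/P>R(K)/2\}$. By Chebyshev's inequality, $\nu(B\mid x_j)\le32^{-2}$ for every $j$ and every value of $x_j$.

*One correction step.* Write $\psi\sim\psi'$ if $\mathbb E[\psi\mid x_j]=\mathbb E[\psi'\mid x_j]$ for all $j$. Define
$$N(\psi)=\max\Big\{\|\psi\|_2,\ \max_j\|\mathbb E[\psi\mid x_j]\|_\infty\Big\}.$$
We claim that every $\psi$ satisfies $\psi\sim\rho+\psi'$, where $\rho$ vanishes on $B$, $|\rho|\le8N(\psi)$, and $N(\psi')\le N(\psi)/2$.

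Let $t=N(\psi)$, which we may assume is positive. Put $\ell_j=\mathbb E[\psi\mid x_j]-\mathbb E\psi$ and $\ell=\mathbb E\psi+\sum_j\ell_j$. This is the orthogonal projection of $\psi$ onto the additive functions, so $\ell\sim\psi$. We have $|\mathbb E\psi|\le t$, $|\ell_j|\le2t$, and $\sum_j\mathbb E\ell_j^2\le t^2$. Independence gives
$$\mathbb E[\ell^2\mid x_j]\le2t^2,\qquad\mathbb E\Big(\sum_j\ell_j\Big)^4\le3t^4+4t^4,\qquad\|\ell^2\|_2\le(1+7^{1/4})^2t^2\le7t^2.$$
Let $\rho$ be $0$ on $B$, and let it be $\ell$ clipped to $[-8t,8t]$ elsewhere. Then $\psi'=\ell-\rho$ satisfies
$$|\psi'|\le(|\ell|-8t)_++8t\,\mathbf 1_B\le\frac{\ell^2}{32t}+8t\,\mathbf 1_B .$$
Hence $N(\psi')\le7t/32+8t/32<t/2$, which proves the claim.

*Iteration.* Start from $\psi=\mathbf 1_B$, for which $N(\psi)\le1/32$, and apply the claim repeatedly. The corrections sum to a function $\rho^*\sim\mathbf 1_B$ that vanishes on $B$ and satisfies $|\rho^*|\le1/2$. Then $\nu'=(\mathbf 1_{B^c}+\rho^*)\,\nu$ is nonnegative, has the marginals of $\nu$, and is at most $R(K)P$. $\square$

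In a conditionally independent instance, the uniform slack can be exponentially small in $C$. At scales below $e^{-C}$, the slack is much larger. We prove this in Appendix A.

**Lemma 4.4.** *For $K\ge\max(C,1)$, a conditionally independent instance has slack $e^{-c\sqrt K}$ at scale $e^{-K}$.*

*Proof of Theorem 4.2.* A distribution with density at most $e^K$ relative to $P^i$ has relative entropy at most $K$. So the argument for (1) applies under each $P^i$. Averaging over the classes gives
$$\mathbb E\ell_-\le e^{-K}\,\mathbb E\ell_+\qquad\text{for all }\ell\in\mathcal E_K.\tag{4}$$
Part 1 now follows from Lemma 3.4.

For the other parts, put $\alpha=\sigma/R(K)\le e^{-K}$. Suppose $\mathrm{KL}(\nu\|P^i)\le K$. Lemma 4.3 gives a distribution $\nu'$ with the same marginals and with $\nu'\le R(K)P^i\le\lambda/\alpha$. Thus $\nu'/\lambda\in\mathcal W_\alpha$, and every $\ell\in\mathcal M_\alpha$ satisfies $\mathbb E_\nu\ell=\mathbb E_{\nu'}\ell\ge0$. This proves $\mathcal M_\alpha\subseteq\mathcal E_K$. Part 2 follows from Theorem 3.3, and part 3 follows from Theorem 3.3 and Lemma 4.4. $\square$

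### 4.2 The Logarithmic Law for Weak Predictors

The *Brier gain* of a predictor is $\mu(1-\mu)$ minus its mean squared prediction error. Input $j$ has Brier gain $\mathrm{Var}(p_j)$. Let $\mathrm{Gain}(\varepsilon,n)$ be the optimal worst-case expected Brier gain of an $(\varepsilon,n)$-procedure. Put $\beta=\max_{j,s}|p_j(s)-\mu|$.

**Theorem 4.5.** *Consider a sequence of conditionally independent instances with fixed $\sigma$ and $\mu$, along which $\beta\to0$ and $\sum_j\mathrm{Var}(p_j)\to G\in(0,\infty)$. For each $\varepsilon>0$ and $n\ge0$, the lower and upper limits of $\mathrm{Gain}(\varepsilon,n)$ along the sequence are both*
$$(1+o(1))\,\frac{G}{2\ln(1/\bar\varepsilon)},$$
*where the $o(1)$ tends to zero as $\bar\varepsilon\to0$, uniformly in $n$.*

*Proof.* We first fix $K$ and compute the limit of the largest variance $\sum_r\mathbb E[\ell_r](p(\ell_r)-\mu)^2$ of a bag in $\mathcal E_K$ that sums to $1$.

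Let $X_j=p_j(x_j)-\mu$, and let $\lambda_j$ be the marginal of $x_j$. For fixed $\tau$, define $\nu_\tau=\bigotimes_j(1+\tau X_j)\lambda_j$. This is a distribution far enough along the sequence. Bayes' rule gives $P^1=\nu_{1/\mu}$ and $P^0=\nu_{-1/(1-\mu)}$. Calibration of the inputs gives
$$\mathbb E_{\nu_\tau}\ell=\mathbb E\ell+\tau\,\mathbb E[\ell(q-\mu)]\qquad\text{for all }\ell\in\mathcal L.\tag{5}$$
A second-order expansion, using $\beta\to0$, gives $\mathrm{KL}(\nu_\tau\|\nu_\theta)\to(\tau-\theta)^2G/2$. In particular, $C\le\mathrm{KL}(P^1\|P^0)$ stays bounded. Put
$$\tau_+=\frac1\mu+\sqrt{\frac{2K}G},\qquad\tau_-=\frac1{1-\mu}+\sqrt{\frac{2K}G},$$
and fix a small $\zeta>0$.

*Upper bound.* Eventually, both $\nu_{\tau_+-\zeta}$ and $\nu_{-\tau_-+\zeta}$ are among the distributions defining $\mathcal E_K$. By (5), every nonzero $\ell\in\mathcal E_K$ then satisfies
$$-\frac1{\tau_+-\zeta}\le p(\ell)-\mu\le\frac1{\tau_--\zeta}.$$
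In particular, $p(\ell)\in[0,1]$. The predictions of a bag have mean $\mu$, so their variance is at most $1/((\tau_+-\zeta)(\tau_--\zeta))$.

*Lower bound.* Let $T=\sum_jX_j/\sum_j\mathrm{Var}(p_j)$. Then $\mathbb ET=0$ and $\mathbb E[T(q-\mu)]=1$. Another second-order expansion gives $\ln\mathbb E_{\nu_\theta}e^{\omega T}\to\omega\theta+\omega^2/(2G)$ for fixed $\theta,\omega$. Apply the variational inequality
$$\omega\,\mathbb E_\nu T\le\mathrm{KL}(\nu\|\nu_\theta)+\ln\mathbb E_{\nu_\theta}e^{\omega T}$$
with $\omega=\pm\sqrt{2KG}$. Eventually, every $\nu$ in the definition of $\mathcal E_K$ satisfies $-\tau'_-\le\mathbb E_\nu T\le\tau'_+$, where $\tau'_\pm=\tau_\pm+\zeta$. So the two vectors
$$\frac{\tau'_-+T}{\tau'_++\tau'_-},\qquad\frac{\tau'_+-T}{\tau'_++\tau'_-}$$
lie in $\mathcal E_K$ and sum to $1$. Their predictions are $\mu+1/\tau'_-$ and $\mu-1/\tau'_+$, and their variance is $1/(\tau'_+\tau'_-)$.

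Letting $\zeta\to0$, the largest variance tends to $1/(\tau_+\tau_-)$. This is $(1+o(1))G/(2K)$ as $K\to\infty$.

*Conclusion.* Put $L=\ln(1/\bar\varepsilon)$ and $m=\lceil L^2\rceil$. Use the payoff $1-(a-Y)^2$, with actions at the midpoints of $m$ equal subintervals of $[0,1]$. Rounding predictions to this grid changes the Brier loss by at most $1/m$. Also, the value of a bag is $1-\mu(1-\mu)$ plus its variance, up to $1/m$.

Apply Theorem 4.2(1) with $K=L+\ln(6\sqrt m)$, and Theorem 4.2(3) with $K=L-L^{2/3}$. The latter exceeds $C$ for large $L$. Both choices equal $(1+o(1))L$, and all additive errors are $o(1/L)$. $\square$

### 4.3 Juries and the Chernoff Threshold

A *jury* is a conditionally independent instance with $\mu=1/2$ and votes $x_j\in\{\pm1\}$. Vote $j$ has mean $b_j$ under $P^1$ and mean $-b_j$ under $P^0$, where $0<b_j<1$. Its competence is $(1+b_j)/2$.

Let $d(\theta\|b)$ be the relative entropy between $\{\pm1\}$-valued variables with means $\theta$ and $b$. Define
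$$t_K\triangleq\max\Big\{t\in[1,1/\max_jb_j]:\ \sum_jd(tb_j\|b_j)\le K\Big\}.$$

**Proposition 4.6.** *For every jury and decision problem,*
$$U(\mathcal E_K)=\tfrac12\,u\Big(\tfrac12+\tfrac1{2t_K}\Big)+\tfrac12\,u\Big(\tfrac12-\tfrac1{2t_K}\Big).$$
*This is attained by a bag $(1\pm\langle\omega,x\rangle)/2$ whose weights $\omega$ do not depend on the decision problem.*

*Proof.* Write $t=t_K$. Let $\mathcal B=\{\theta\in[-1,1]^k:\sum_jd(\theta_j\|b_j)\le K\}$ and $Z=\mathrm{conv}(\mathcal B\cup-\mathcal B)$. Then $\mathcal E_K$ consists of the affine functions that are nonnegative on $Z$. For such a function, $\mathbb E\ell=\ell(0)$ and $\mathbb E[\ell q]=\ell(b)/2$.

Since $\ell(\pm tb)\ge0$, every prediction lies within $1/(2t)$ of $1/2$. The predictions of a bag have mean $1/2$, so convexity of $u$ gives the upper bound.

For the lower bound, we show that $tb$ is on the boundary of $Z$. The set $\mathcal B$ is convex and closed under taking coordinatewise absolute values. Hence, if $t'\ge1$ and $t'b\in Z$, then $t'b\le\theta$ coordinatewise for some $\theta\in\mathcal B$. Since $d(\cdot\|b_j)$ increases on $[b_j,1]$, we get $t'b\in\mathcal B$, and so $t'\le t$.

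The body $Z$ is symmetric and has nonempty interior. A supporting hyperplane at $tb$ therefore gives $\omega$ with $\langle\omega,tb\rangle=1$ and $|\langle\omega,\cdot\rangle|\le1$ on $Z$. The vectors $(1\pm\langle\omega,x\rangle)/2$ lie in $\mathcal E_K$. Each has mass $1/2$, and their predictions are $1/2\pm1/(2t)$. $\square$

At larger tolerances, the constraints $0\le q\le1$ certify much more. The next proof uses the equalizer property of exponential families under log loss (see Grünwald and Dawid, 2004).

**Proposition 4.7.** *In a conditionally independent instance, the deterministic prediction $\mathbf 1[q^*\ge1/2]$ has misclassification probability and calibration error at most $2(1+C)e^{-C}$ under every $q\in\mathcal Q$.*

*Proof.* The log loss of $q^*$ is $-\ln(1-q^*)-Y\ln\frac{q^*}{1-q^*}$. The log odds of $q^*$ are additive, so the expected log loss is the same number $H$ under all $q\in\mathcal Q$.

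Under $q^*$, the Bayes error $\eta$ is at most $e^{-C}$, by (3). Fano's inequality gives $H\le\eta\ln(e/\eta)\le(1+C)e^{-C}$. Every misclassification costs at least $\ln2$ in log loss. So under every $q\in\mathcal Q$, the misclassification probability is at most $H/\ln2$. For predictions in $\{0,1\}$, this probability equals the calibration error. $\square$

**Theorem 4.8.** *Consider $k$ jurors of common competence $p\in(1/2,1)$, and let the payoff be classification accuracy. Put $E^*=-\ln(2\sqrt{p(1-p)})$. For $E>0$, let $r(E)=\max\{r\le1:\mathrm{KL}(r\|p)\le E\}$, where $\mathrm{KL}$ is the Bernoulli relative entropy. Then*
$$\lim_{k\to\infty}\mathrm{OPT}(e^{-kE},0)=\begin{cases}1,&E<E^*,\\[4pt]\dfrac12+\dfrac{p-1/2}{2r(E)-1},&E>E^*.\end{cases}$$

*Proof.* Here $C=kE^*$, so Proposition 4.7 gives the first case. For $K=kE'$, we have $t_K=(2r(E')-1)/(2p-1)$. Combine Proposition 4.6 with Theorem 4.2(1) for $E'>E$, and with Theorem 4.2(3) for $E^*<E'<E$. The additive errors vanish as $k\to\infty$. Letting $E'\to E$ gives the second case, since $r$ is continuous. $\square$

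Since $r(E^*)>p$, the limit is discontinuous at $E^*$. We have $E^*=\mathrm{KL}(1/2\|p)$, so $r(E^*)-p\sim p-1/2$ as $p\to1/2$. The accuracy just above the threshold therefore tends to $3/4$.

If $p\ge4/5$, then $E^*\ge\ln(1/p)$ and $r(E^*)=1$. In that case the accuracy drops directly from $1$ to that of a single juror.

## 5 Barriers for Deterministic Outputs and Signal-Level Refinement

The aggregators in Theorem 4.5 randomize, and they do not retain the input signals. We show that imposing either restriction destroys the logarithmic gain. We will use the following consequence of Lemma 4.4, obtained by taking $K=\max(C,1)$ and $\varphi\equiv e^{-K}$:
$$\text{every conditionally independent instance has uniform slack }e^{-c(C+1)}.\tag{6}$$

**Proposition 5.1.** *In a conditionally independent instance, let $g$ be a deterministic predictor with $\mathrm{err}_q(g)\le\varepsilon$ for all $q\in\mathcal Q$. For every two-action decision problem and every $q\in\mathcal Q$,*
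$$\mathrm{val}_q(g)\le\max_j\mathrm{val}_q(f_j)+e^{c(C+1)}\sqrt\varepsilon .$$
*The Brier gain of $g$ is at most $2\beta+2e^{c(C+1)}\sqrt\varepsilon$.*

The proof is in Appendix B.

Following Tang and Zhang (2026a), say that $g$ *refines* $f_1$ if a feature-independent garbling of its signal reproduces the signal of $f_1$. Since $f_1$ is deterministic, each vector $v_r$ of such a predictor is supported in one cell $\{x_1=s_r\}$.

**Proposition 5.2.** *Consider a latent-class instance with $|\Sigma_1|\ge2$, and let $q\in\mathcal Q$ satisfy $\gamma\le q\le1-\gamma$. If an $(\varepsilon,n)$-procedure always outputs a refinement of $f_1$, then*
$$\mathbf E_q\sum_r\mathbb E[v_r]\,|p_r-p_1(s_r)|\le\frac{7\bar\varepsilon}{\sigma\gamma}.$$

*Proof.* Fix a nonempty proper subset $A\subset\Sigma_1$ and a signal $s\notin A$. Define
$$\psi=(q-p_1(x_1))\,\mathbf 1[x_1\in A],\qquad z=\psi-\mathbf 1[x_1=s]\,\frac{\mathbb E[\psi\mid x_2,\dots,x_k]}{\lambda(s\mid x_2,\dots,x_k)} .$$
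The denominator is at least $\sigma$, so $|z|\le1/\sigma$. By construction, $z$ has mean zero given $(x_2,\dots,x_k)$. By calibration of $f_1$, it has mean zero given $x_1$. Thus $z\in\mathcal L^\perp$.

If $s_r\in A$, then $\mathbb E[v_rz]=\mathbb E[v_r(q-p_1(s_r))]$. Apply Lemma 3.5 to $\sigma\gamma z$, and repeat with the complement of $A$. This gives
$$\mathbf E_q\sum_r|\mathbb E[v_r(q-p_1(s_r))]|\le\frac{6\bar\varepsilon}{\sigma\gamma}.$$
Adding the expected calibration error, which is at most $\varepsilon$, completes the proof. $\square$

In the limit of Theorem 4.5, $\beta\to0$ and $C$ stays bounded. The Brier gain is therefore $O(\sqrt\varepsilon)$ for label-free deterministic outputs. By (6), it is $O(\bar\varepsilon)$ for refinements of an input with at least two signals. The unrestricted optimum is of order $1/\ln(1/\bar\varepsilon)$.

## A Missing Proofs in Section 4

*Proof of Lemma 4.4.* Fix $\varphi\in[0,1]^{\mathcal X}$ with $\mathbb E\varphi\le e^{-K}$. For $\ell\in\mathcal L$, define
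$$\Phi(\ell)\triangleq\mathbb E\ell_+-\mathbb E[\ell q^*]=\pi_0\,\mathbb E_{P^0}\ell_++\pi_1\,\mathbb E_{P^1}\ell_- .$$
For $\gamma\le1/2$, the maximum of $\mathbb E[\ell q]$ over the box $\gamma\varphi\le q\le1-\gamma\varphi$ is $\mathbb E\ell_+-\gamma\,\mathbb E[\varphi|\ell|]$. If this box misses $q^*+\mathcal L^\perp$, strict separation gives $\ell\in\mathcal L$ with $\gamma\,\mathbb E[\varphi|\ell|]>\Phi(\ell)$. It therefore suffices to prove
$$\mathbb E[\varphi|\ell|]\le e^{c\sqrt K}\,\Phi(\ell)\qquad\text{for all }\ell\in\mathcal L.\tag{7}$$

*Step 1: distributions close to both classes.* Suppose $\max_i\mathrm{KL}(\nu\|P^i)\le K+1$. Applying Lemma 4.3 once for each class gives
$$-R(K+1)\,\mathbb E_{P^1}\ell_-\le\mathbb E_\nu\ell\le R(K+1)\,\mathbb E_{P^0}\ell_+ .$$
Hence $|\mathbb E_\nu\ell|\le R(K+1)\Phi(\ell)/\sigma$.

*Step 2: extrapolation.* Let $\nu^*$ be a product distribution attaining the first minimum in (3). Suppose $\max_i\mathrm{KL}(\nu\|P^i)\le K'$, where $K'\ge1$. Since $C\le K$ and relative entropy is convex, Step 1 applies both to $\nu^*$ and to $(1-1/K')\nu^*+\nu/K'$. By linearity,
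$$|\mathbb E_\nu\ell|\le2K'R(K+1)\Phi(\ell)/\sigma .$$

*Step 3: distributions close to one class.* Let $\nu$ be a product with $\mathrm{KL}(\nu\|P^i)\le K$. Bounding relative entropy by $\chi^2$-divergence in each coordinate gives
$$\mathrm{KL}(\nu\|P^{1-i})\le\frac1\sigma\sum_j\|\nu_j-P^{1-i}_j\|_1^2 .$$
Apply the triangle inequality through $P^i_j$ and $\nu^*_j$, and then Pinsker's inequality. This yields
$$\mathrm{KL}(\nu\|P^{1-i})\le\frac3\sigma(2K+2C+2C)\le\frac{18K}\sigma.\tag{8}$$
By Step 2, and by passing to the product of marginals, every $\nu$ with $\min_i\mathrm{KL}(\nu\|P^i)\le K$ satisfies
$$|\mathbb E_\nu\ell|\le D\triangleq36K\,R(K+1)\Phi(\ell)/\sigma^2 .$$

*Step 4: small sets.* Let $\psi\in[0,1]^{\mathcal X}$ satisfy $\mathbb E_{P^i}\psi\le e^{-K}$, and put $w=e^{-K}+(1-e^{-K})\psi$. Then $w\le1$ and $e^{-K}\le\mathbb E_{P^i}w\le2e^{-K}$. So the distribution proportional to $wP^i$ has density at most $e^K$ relative to $P^i$.

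Step 3 gives $|\mathbb E_{P^i}[w\ell]|\le2e^{-K}D$ and $|\mathbb E_{P^i}\ell|\le D$. Therefore $|\mathbb E_{P^i}[\psi\ell]|\le6e^{-K}D$.

Since $\sigma P^i\le\lambda$, we may take $\psi=\sigma\varphi\,\mathbf 1[\ell>0]$ and $\psi=\sigma\varphi\,\mathbf 1[\ell<0]$. Adding the two bounds and averaging over $i$ gives
$$\mathbb E[\varphi|\ell|]\le\frac{12e^{-K}D}\sigma=\frac{432\,K\,e^{-K}R(K+1)}{\sigma^3}\,\Phi(\ell).$$
The coefficient is at most $e^{c\sqrt K}$, which proves (7). $\square$

## B Missing Proofs in Section 5

**Lemma B.1.** *Let $P$ be a product distribution, $v$ a $\{0,1\}$-valued function, and $\ell$ an additive function with $\mathbb E_P|v-\ell|\le\kappa$. There are a coordinate $j$ and a function $h:\Sigma_j\to[0,1]$ such that $\mathbb E_P|v-h(x_j)|\le2\sqrt{32\kappa}$.*

*Proof.* For $J\subseteq[k]$, let $I_J$ be the probability that $v$ changes when the coordinates in $J$ are resampled. We first show that $I_JI_{J^c}\le32\kappa$.

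Draw independent copies $a,a',a''$ of $x_J$ and $b,b',b''$ of $x_{J^c}$. The *defect* of the rectangle $\{a,a'\}\times\{b,b'\}$ is
$$v(a,b)-v(a',b)-v(a,b')+v(a',b').$$
It is an integer, and the corresponding expression for $\ell$ vanishes. So it is nonzero with probability at most $4\kappa$.

Consider the events $v(a,b'')-v(a',b'')=1$ and $v(a'',b)-v(a'',b')=1$. They are independent, with probabilities $I_J/2$ and $I_{J^c}/2$. Suppose both occur. If $\{a,a'\}\times\{b,b''\}$ has zero defect, then $v(a',b)=0$. If $\{a',a''\}\times\{b,b'\}$ has zero defect, then $v(a',b)=1$. So one of these defects is nonzero, and $I_JI_{J^c}/4\le8\kappa$.

Put $\theta=\sqrt{32\kappa}$, and take the largest $j\in[k]$ with $I_{\{1,\dots,j-1\}}\le\theta$. The inequality just proved gives $I_{\{j+1,\dots,k\}}\le\theta$. Resampling the two blocks in turn shows that $I_{[k]\setminus\{j\}}\le2\theta$. Finally, $h=\mathbb E_P[v\mid x_j]$ satisfies
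$$\mathbb E_P|v-h|=2\,\mathbb E_P[h(1-h)]=I_{[k]\setminus\{j\}}.\qquad\square$$

*Proof of Proposition 5.1.* Let $v$ be the indicator that the decision maker takes the first action. Let $\gamma$ be the uniform slack in (6). By Lemma 3.5 with $n=0$ and the duality of $L^1$ and $L^\infty$,
$$\min_{\ell\in\mathcal L}\mathbb E|v-\ell|=\max\{\mathbb E[vz]:z\in\mathcal L^\perp,\ |z|\le1\}\le3\varepsilon/\gamma .$$
So Lemma B.1 applies under each $P^i$, with $\kappa=3\varepsilon/(\sigma\gamma)$. It gives functions $h_0,h_1$, each of one coordinate, such that $\mathbb E_{P^i}|v-h_i|\le2\theta$, where $\theta=\sqrt{32\kappa}$.

Let $\Omega$ be the total mass of the measure $\min(P^0,P^1)$. The Bretagnolle–Huber inequality (Tsybakov, 2009, Lemma 2.6) states that $\Omega\ge\frac12e^{-\mathrm{KL}(P^1\|P^0)}$. By (8) with $\nu=P^1$, we get $\Omega\ge e^{-c(C+1)}$.

Passing to a marginal does not decrease the overlap of two distributions. Hence $\min(P^0,P^1)$ gives mass at least $\sigma^2\Omega$ to every assignment of at most two coordinates. The integral of $|h_0-h_1|$ against this measure is at most $4\theta$. It follows that $\|h_0-h_1\|_\infty\le4\theta/(\sigma^2\Omega)$, and therefore
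$$\mathbb E|v-h_1|\le2\theta+\frac{4\theta}{\sigma^2\Omega}\le e^{c(C+1)}\sqrt\varepsilon .$$
Taking the first action with probability $h_1$ uses only one input, so it earns at most $\max_j\mathrm{val}_q(f_j)$. This proves the first claim.

For the second claim, use the identity
$$(Y-p)^2=2\int_0^1\big(t(1-Y)\,\mathbf 1[p>t]+(1-t)\,Y\,\mathbf 1[p\le t]\big)\,dt .$$
For each $t$, the integrand is the loss of a best response in a two-action problem. Since $u$ is $1$-Lipschitz, each input improves on the constant prediction by at most $\beta$ in that problem. Integrating the first claim over $t$ completes the proof. $\square$
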